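\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\PO}{\mathcal{P}_\Omega}
\newcommand{\PT}{\mathcal{P}_T}
\newcommand{\Pp}{\mathcal{P}_\perp}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Xor}{X_{\mathrm{or}}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\nF}[1]{\lVert #1\rVert_{\mathrm F}}
\newcommand{\nW}[1]{\lVert #1\rVert_{\mathcal W}}
\newcommand{\nA}[1]{\lVert #1\rVert_{\mathcal A}}
\DeclareMathOperator{\PE}{PE}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

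\begin{document}

\title{Completing Incoherent Matrices at High Signal-to-Noise Ratio:
Convex-nonconvex Regularization Attains the Oracle Prediction Error
Uniformly, and No Convex Regularizer Does}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Convex-nonconvex (CNC) regularization is meant to remove shrinkage bias without giving up a convex objective. We determine how much it gains in matrix completion. An incoherent $d_1\times d_2$ matrix of rank $r$ is sampled uniformly at random with Gaussian noise of variance $\sigma^2$. Let $d=d_1+d_2$ and let $\mu$ be the incoherence parameter. We show that the CNC estimator built from the nuclear norm equals the oracle least squares estimator up to a second-order term. This requires a sample of the optimal order $\mu rd\log d$, a threshold above the noise level, and singular values well above the threshold. The condition number plays no role. Now suppose that $\mu r\gtrsim r+\log d$, the sample size grows faster than $\mu rd\log d$, and the spectral signal-to-noise ratio diverges. Then the squared error of CNC on the observed entries is $(1+o(1))\sigma^2r(d-r)$. Every convex regularizer chosen without seeing the observed values has a worst-case error that is asymptotically larger by a factor of at least $1+(\sqrt{d_1}+\sqrt{d_2})^2/d$. This factor is sharp, and it equals three for square matrices.
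\end{abstract}

\section{Introduction}
Many estimators in signal processing and statistics are solutions of
\begin{equation}\label{eq:RLS}
\min_x\quad \tfrac12\nm{y-Ax}_2^2+\lambda\psi(x).
\end{equation}
A convex regularizer $\psi$ makes \eqref{eq:RLS} tractable, but it also pulls the large components of $x$ toward zero. Convex-nonconvex (CNC) regularization tries to keep the first effect and lose the second. Starting from a convex function $\rho$, the standard version of Selesnick's construction \cite{selesnick} takes
\begin{equation}\label{eq:psi}
\lambda\psi(x)=\lambda\rho(x)-\min_v\Big\{\lambda\rho(v)+\frac\gamma2\nm{A(x-v)}_2^2\Big\},\qquad 0\le\gamma\le1 .
\end{equation}
This $\psi$ is usually nonconvex, although the objective in \eqref{eq:RLS} is convex.

Heng, Liu, and Chi \cite{heng} developed globally convergent accelerated splitting methods for this model. Their evidence that the model is worth solving is experimental, and one of their experiments suggests a precise statement. They complete two $256\times256$ patterns, a cross and a checkerboard, with $\rho$ the nuclear norm. The reported errors $\nm{Ax-A\hat x}_2$ are $43.84$ and $48.14$ for the convex model, and $32.50$ and $33.01$ for CNC \cite[Table III]{heng}. Such patterns have rank two, and hence $1020$ degrees of freedom. At unit noise variance, an oracle that knew the tangent space of the true matrix would have an error of about $\sqrt{1020}=31.94$.

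This near coincidence raises two questions. Does CNC match the oracle, constant included? If so, could a better convex regularizer do the same? We answer both for incoherent matrices under uniform sampling and Gaussian noise. Our contributions are the following.
\begin{enumerate}
\item We show that the CNC estimator has the true rank and differs from the oracle by a second-order term in the spectral, Frobenius, entrywise, and prediction norms (Theorem~\ref{thm:oracle}). The result holds at the optimal order of sample size and for every condition number. It requires a threshold above the noise level and well below the smallest singular value.
\item When the oversampling factor and the signal-to-noise ratio diverge, we find the exact cost of a convex regularizer (Theorem~\ref{thm:gap}). The class of matrices must be wide enough to contain those with random singular spaces. For square matrices, the best convex regularizer has three times the worst-case squared prediction error of CNC. The convex regularizer may be tailored to the sampling pattern, but not to the observed values.
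\item In the same regime, and under a further condition on the signal strength, the entries of the CNC estimator are asymptotically normal with the Cram\'er--Rao variance (Corollary~\ref{cor:entry}). No debiasing step is needed.
\end{enumerate}

\begin{remark}
The error bounds of \cite{liu} for CNC in sparse regression have the same order as those for the Lasso, and \cite{zhang} describes the statistical gain of CNC as an open problem. Limits of convex regularization are known for Gaussian designs \cite{celentano}. Our lower bound builds on Bellec's trade-off between a noise barrier and a large-signal bias for seminorm penalties \cite{bellec}. Its constant is the small-rank limit of the minimax risk of singular value soft thresholding for a fully observed matrix \cite{donoho}. We show that this constant governs all convex regularizers, even under sparse sampling.
\end{remark}

\begin{remark}
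The oracle benchmark is due to \cite{plan}. The nuclear norm matches it in order when the rank and condition number are bounded \cite{ccfmy}. The closest earlier work is by Chen, Fan, Ma, and Yan \cite{cfmy}, who reach the oracle constant by adding a debiasing step; see also \cite{xiayuan}. Consider an $n\times n$ matrix with condition number $\kappa$, smallest nonzero singular value $s$, and sampling rate $p$. Their entrywise limit theorem assumes $np\gtrsim\kappa^8\mu^3r^3\log^3n$ and $s\gtrsim\sigma\kappa^4\sqrt{\mu rn/p}\,\log n$. Corollary~\ref{cor:entry} needs $np\gg(\mu r+\log n)\log n$. For bounded $\mu$ and entries of typical leverage, its condition on the signal is $s\gg\sigma\sqrt{n/p}\,(r+\log n)/\sqrt r$. Without noise, the order $\mu rn\log n$ is necessary \cite{tao} and was recently shown to be sufficient \cite{hariri,yan}. We do not claim that order as new.
\end{remark}

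\begin{remark}
Several ingredients of the proofs have precedents. Trace moments of a Neumann series were used for matrix completion in \cite{tao}. Evaluating a graph sum as a product of operators is an idea from \cite{mingo}. Contour expansions of singular subspaces are classical; see \cite{xia}. Our coupling imitates the bidiagonal model of a Gaussian matrix \cite{dumitriu}, and it uses Maurey's device of completing a martingale to a Gaussian vector, as presented in \cite{eldan}.
\end{remark}

{\bf Organization.} Section~\ref{sec:model} sets up the model, shows where the shrinkage bias cancels, and states the moment bound that controls what is left. Section~\ref{sec:main} gives the main results, and Section~\ref{sec:discuss} discusses their scope. The appendix contains the proofs.

\section{Matrix Completion with CNC}\label{sec:model}
\subsection{Concepts from Matrix Completion}
We write $\nm{\cdot}$, $\nF{\cdot}$, $\nm{\cdot}_*$, and $\nm{\cdot}_\infty$ for the spectral, Frobenius, nuclear, and largest-entry norms. The letter $C$ denotes absolute constants that may change from line to line. Throughout, $d=d_1+d_2$.

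Let $\mathcal M(r,\nu,s)$ be the set of rank-$r$ matrices $M\in\Real^{d_1\times d_2}$ whose compact singular value decomposition $U\Sigma V^\top$ satisfies
$$
\sigma_r(M)\ge s,\qquad \max_i\nm{U^\top e_i}_2^2\le\nu,\qquad \max_j\nm{V^\top e_j}_2^2\le\nu .
$$
In the usual notation, $\nu=\mu r/\min(d_1,d_2)$. Necessarily $\nu\ge1/d$.

Let $\delta_{ij}$ be independent Bernoulli$(p)$ variables and let $\Omega=\{(i,j):\delta_{ij}=1\}$. The map $\PO$ sets the entries outside $\Omega$ to zero. We observe $Y=\PO(M+E)$, where $E$ is independent of $\Omega$ and has independent $\mathcal N(0,\sigma^2)$ entries with $\sigma>0$. The (squared) prediction error of an estimate $X$ is
$$
\PE(X)=\nF{\PO(X-M)}^2 .
$$
We denote by $\hat X_\gamma$ a solution of \eqref{eq:RLS}--\eqref{eq:psi} with $A=\PO$ and $\rho=\nm{\cdot}_*$. Thus $\hat X_0$ is the usual nuclear norm estimator.

The tangent space $T$ at $M$ has dimension $r(d-r)$ and contains $M$. Its projector is $\PT Z=UU^\top Z+ZVV^\top-UU^\top ZVV^\top$, and $\Pp=\cI-\PT$. The \emph{oracle} $\Xor$ minimizes $\nF{Y-\PO X}$ over $X\in T$. Suppose that $\PO$ is injective on $T$. Then, given $\Omega$, the oracle is Gaussian and unbiased, its covariance is the Cram\'er--Rao bound of the rank-$r$ model, and $\PE(\Xor)\sim\sigma^2\chi^2_{r(d-r)}$.

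With $\circ$ the entrywise product, put
$$
\tau=\lambda/p,\qquad \xi_{ij}=\delta_{ij}/p-1,\qquad \cH Z=\xi\circ Z,\qquad W=p^{-1}\PO E .
$$
Then $p^{-1}\PO=\cI+\cH$, and the normal equations of the oracle read
\begin{equation}\label{eq:normal}
(\cI+\PT\cH)(\Xor-M)=\PT W .
\end{equation}

\subsection{CNC as a Fixed Point Problem}
Let $\gamma>0$. As in \cite{selesnick,heng}, problem \eqref{eq:RLS}--\eqref{eq:psi} is a convex-concave saddle point problem in $(x,v)=(X_1,X_2)$. Its optimality conditions are
\begin{align*}
G_2&:=\gamma(\cI+\cH)(X_1-X_2)\in\tau\,\partial\nm{X_2}_*,\\
G_1&:=W-(\cI+\cH)(X_1-M)+G_2\in\tau\,\partial\nm{X_1}_* .
\end{align*}
Set $M_1=M$, $M_2=\gamma M$, $\Delta_1=X_1-M$, $\Delta_2=\gamma(X_2-M)$, and $N_i=\Delta_i+G_i$. Let $\mathcal S_\tau$ be singular value soft thresholding, which is the resolvent of $\tau\partial\nm{\cdot}_*$. The optimality conditions are equivalent to
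\begin{gather}
\Delta_i=\mathcal S_\tau(M_i+N_i)-M_i,\qquad i=1,2,\label{eq:svt}\\
N_1=N_2-\Delta_2+W-\cH\Delta_1,\qquad N_2=\gamma\Delta_1+\cH(\gamma\Delta_1-\Delta_2).\label{eq:system}
\end{gather}
Define $Q_i$ by
\begin{equation}\label{eq:Q}
\Delta_i=\PT N_i-\tau UV^\top+Q_i .
\end{equation}
The term $-\tau UV^\top$ is the shrinkage bias, and $Q_i$ will turn out to be of second order. We have $\PT(N_2-\Delta_2)=\tau UV^\top-\PT Q_2$. Applying $\PT$ to the first equation in \eqref{eq:system} therefore gives
\begin{equation}\label{eq:cancel}
(\cI+\PT\cH)\Delta_1=\PT W+Q_1-\PT Q_2 .
\end{equation}
The bias of the inner problem has cancelled the bias of the outer one, leaving \eqref{eq:normal} up to the terms $Q_i$. When $\gamma=0$ there is no second block. In that case $N_1=W-\cH\Delta_1$, and the bias survives:
\begin{equation}\label{eq:nocancel}
(\cI+\PT\cH)\Delta_1=\PT W-\tau UV^\top+Q_1 .
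\end{equation}

\subsection{A Moment Bound for Reused Samples}
The difficulty with \eqref{eq:system} is that $\cH$ acts on matrices that depend on $\Omega$. We will expand the solution in powers of $\xi$ and $W$ and bound all the terms with one estimate. Split $\{1,\dots,d\}$ into sets $I$ and $J$ of sizes $d_1$ and $d_2$. We regard each $d_1\times d_2$ matrix as a $d\times d$ matrix supported on $I\times J$. Put
$$
K=\lceil100\log d\rceil,\qquad \varepsilon=\sqrt{\nu K/p},\qquad \omega=\sigma\sqrt{(d+K/\nu)/p}.
$$

\begin{definition}
A complex $d\times d$ matrix is \emph{flat} if it equals $L_1L_2^\top$, where $L_1$ and $L_2$ have spectral norm at most $1$ and rows of Euclidean norm at most $\sqrt\nu$. Words are defined recursively. A \emph{word} is a nonempty product of factors of the following types:
\begin{enumerate}
\item[(a)] a deterministic flat matrix;
\item[(b)] $W/\omega$ or $W^\top/\omega$;
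\item[(c)] $(\xi\circ Z)/\varepsilon$ or $(\xi^\top\circ Z)/\varepsilon$, where $Z$ is an anchored word.
\end{enumerate}
A word is \emph{anchored} if one of its own factors has type (a). Its \emph{degree} is the number of appearances of $\xi$ and $W$ at all levels of nesting.
\end{definition}

Products, transposes, and conjugates of flat matrices are flat. So are $UU^\top$, $VV^\top$, and $UV^\top$. A flat matrix $F$ has $\nm F\le1$ and $\nm F_\infty\le\nu$.

\begin{proposition}\label{prop:moment}
There is an absolute constant $C_0\ge1$ with the following property. Suppose that $\nu\ge1/d$ and $2\varepsilon^2\le1$. Let $1\le k\le K$ and $q=\lfloor K/k\rfloor$. Every word $Z$ of degree at most $k$ satisfies $\Ex\nm Z^{2q}\le d^2C_0^{2qk}$. If $Z$ is anchored, then also $\Ex\nm Z_\infty^{2q}\le d^2\nu^{2q}C_0^{2qk}$.
\end{proposition}

\section{Statistical Efficiency}\label{sec:main}
\subsection{Comparison with the Oracle}
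We measure errors in four norms at once:
$$
\nm Z_\diamond=\max\Big\{\nm Z,\ \frac{\nm Z_\infty}{\nu},\ \frac{\nF Z}{\sqrt r},\ \frac{\nF{\PO Z}}{\sqrt{pr}}\Big\}.
$$

\begin{theorem}\label{thm:oracle}
For each $\eta\in(0,1]$ there is a constant $C_\eta$ for which the following holds. Let $M\in\mathcal M(r,\nu,s)$ and suppose that
\begin{equation}\label{eq:cond}
p\ge C_\eta\,\nu\log d,\qquad
\lambda\ge\sigma\sqrt p\,\max\Big\{(1+\eta)(\sqrt{d_1}+\sqrt{d_2}),\ \sqrt{\nu^{-1}\log d}\Big\}.
\end{equation}
\begin{enumerate}
\item Let $0<\gamma\le1$ and $\gamma s\ge C_\eta\tau$. With probability at least $1-d^{-10}$, the estimator $\hat X_\gamma$ is unique, has rank $r$, and satisfies
$$
\nm{\hat X_\gamma-\Xor}_\diamond\le C\,\frac{\tau^2}{\gamma s}.
$$
\item Let $s\ge C_\eta\tau$. With the same probability, $\hat X_0$ is unique, has rank $r$, and satisfies
$$
\nm{\hat X_0-\Xor+\tau UV^\top}_\diamond\le C\tau\Big(\frac\tau s+\sqrt{\frac{\nu\log d}{p}}\Big).
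$$
\end{enumerate}
\end{theorem}

The second part is included for comparison. As $s\to\infty$, the distance from CNC to the oracle vanishes, while the nuclear norm estimator keeps a bias of order $\tau$. The proof also shows that the CNC saddle point is unique. It is therefore the solution computed by the splitting algorithms of \cite{heng}, under their step size conditions.

\subsection{The Cost of a Convex Regularizer}
Consider a sequence of problems with $d\to\infty$ and
\begin{equation}\label{eq:regime}
\nu\ge\frac{C_1(r+\log d)}{\min(d_1,d_2)},\qquad
\frac{p}{\nu\log d}\to\infty,\qquad
\frac{s}{\sigma\sqrt{d/p}}\to\infty .
\end{equation}
The absolute constant $C_1\ge1$ is chosen so that uniformly random $r$-dimensional singular spaces satisfy the incoherence bound with probability tending to one \cite[Lemma 2.2]{recht}. These conditions imply $r=o(\min(d_1,d_2))$. Fix $\eta,\gamma\in(0,1]$ and set
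\begin{equation}\label{eq:tuning}
\lambda=(1+\eta)\sigma\sqrt p\,(\sqrt{d_1}+\sqrt{d_2}),\qquad
\mathcal E=\sigma^2r(d-r),\qquad
\varphi=1+\frac{(\sqrt{d_1}+\sqrt{d_2})^2}{d}.
\end{equation}
Note that $2<\varphi\le3$, and $\varphi=3$ for square matrices. The choice of $\lambda$ uses no information about $M$, not even its rank.

\begin{theorem}\label{thm:gap}
Assume \eqref{eq:regime} and \eqref{eq:tuning}.
\begin{enumerate}
\item Uniformly over $M\in\mathcal M(r,\nu,s)$,
$$
\PE(\hat X_\gamma)=(1+o_P(1))\,\mathcal E,\qquad \nF{\hat X_\gamma-M}^2=(1+o_P(1))\,\mathcal E/p .
$$
\item Uniformly over $M\in\mathcal M(r,\nu,s)$,
$$
\PE(\hat X_0)=\big(1+(1+\eta)^2(\varphi-1)+o_P(1)\big)\,\mathcal E .
$$
\item For each problem in the sequence and each $\Omega$, let $g_\Omega:\Real^{d_1\times d_2}\to\Real\cup\{\infty\}$ be a proper convex function. Assume that $\frac12\nF{Y-\PO X}^2+g_\Omega(X)$ has a minimizer $\hat X_g$ for every $Y$. Then for every $\alpha>0$,
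$$
\sup_{M\in\mathcal M(r,\nu,s)}\Pr\big\{\PE(\hat X_g)\ge(\varphi-\alpha)\,\mathcal E\big\}\to1 .
$$
\end{enumerate}
\end{theorem}

Since $\eta$ is arbitrary, the second part shows that $\varphi$ cannot be increased in the third. The CNC regularizer depends on $\Omega$, and its convex competitors are given the same freedom. In all three parts, $M$ is fixed before $\Omega$ and $E$ are drawn.

\begin{corollary}\label{cor:entry}
Assume \eqref{eq:regime} and \eqref{eq:tuning}, let $M\in\mathcal M(r,\nu,s)$, and put $v_{ij}=\sigma^2\nF{\PT(e_ie_j^\top)}^2/p$. For any sequence of entries with $\nu\sigma^2d/(ps)=o(\sqrt{v_{ij}})$, the variable $(\hat X_\gamma-M)_{ij}/\sqrt{v_{ij}}$ converges in distribution to $\mathcal N(0,1)$.
\end{corollary}

\section{Discussion}\label{sec:discuss}
In the regime \eqref{eq:regime}, it matters whether convexity is imposed on the regularizer or only on the objective. The first choice costs the factor $\varphi$ in worst-case prediction error. The second costs nothing relative to the oracle, and the unmodified model \eqref{eq:psi} already achieves this.

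Several questions remain. Our lower bound concerns the error on the observed entries, which is the criterion reported in \cite{heng}. It is realized by matrices with very large singular values, and it does not cover regularizers tuned on the observed values. The completion experiment in \cite{heng} has a moderate signal-to-noise ratio, and its ratios of squared errors are about $1.8$ and $2.1$. An exact description of that intermediate regime would be of interest. So would extensions to non-Gaussian noise and nonuniform sampling.

\appendix
\subsection{Proof of Proposition~\ref{prop:moment}}
We begin with a deterministic bound. The \emph{cycle rank} of a multigraph is its number of edges, minus its number of vertices, plus its number of components. Merging two vertices raises the cycle rank by $0$ or $1$. Contracting a set of edges lowers it by the cycle rank of that set.

\begin{lemma}\label{lem:graph}
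Consider a connected multigraph, loops allowed, with $v$ vertices, $e$ edges, and only even degrees. Give each vertex an index ranging over a subset of $\{1,\dots,d\}$. Give each edge a flat matrix, evaluated at the indices of its ends. Then the sum over all indices of the product of the edge values has modulus at most $d\,\nu^{e-v+1}$.
\end{lemma}

\begin{proof}
The case $e=0$ is clear. Otherwise follow an Euler tour and fix the index of its starting vertex. It suffices to bound the remaining sum by $\nu^{e-v+1}$.

By flatness, the value of an edge traversed from index $i$ to index $j$ is $a_i^\top b_j$. The vectors $a_i$ and $b_j$ have norm at most $\sqrt\nu$, and each of the two families forms a matrix of norm at most $1$. We write the sum as a product of linear maps, one for each passage through a vertex. These maps act on the space of the current edge, tensored with one copy of $\mathbb C^d$ for each free vertex that has been visited and will be visited again. That copy stores the index of the vertex.

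At a passage, let $b_i$ belong to the incoming edge and $a_i$ to the outgoing edge. We use the following maps, extended by the identity on the other stored indices.
\begin{center}
\begin{tabular}{lll}
\hline
Passage & Map & Norm at most\\
\hline
the only one & $\sum_i a_ib_i^\top$ & $1$\\
first of several & $\sum_i (a_i\otimes e_i)b_i^\top$ & $\sqrt\nu$\\
intermediate & $\sum_i a_ib_i^\top\otimes e_ie_i^\top$ & $\nu$\\
last of several & $\sum_i a_i(b_i\otimes e_i)^\top$ & $\sqrt\nu$\\
\hline
\end{tabular}
\end{center}
A free vertex with $m$ passages thus costs $\nu^{m-1}$. Each passage through the starting vertex costs $\nm{a_i}_2\nm{b_i}_2\le\nu$, where the two ends of the tour count as one passage. There are $e$ passages and $v-1$ free vertices, which gives the bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:moment}]
We bound the expectations of the \emph{trace} $\tr(ZZ^*)^q$ and, for anchored $Z$, of the \emph{entry sum} $\sum_{i,j}(Z_{ij}(Z^*)_{ji})^q$. We leave out the normalizing factors $\varepsilon$ and $\omega$ until the last step.

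\emph{Step 1: a closed walk.} Write the expression as a cyclic string. Represent a factor of type (c) by a pair of brackets around its inner word. Represent a factor of type (b) by a pair of brackets around the all-ones matrix. Call each pair of brackets an \emph{occurrence}. One of its brackets carries a row index $i\in I$ and the other a column index $j\in J$, and the occurrence contributes $\xi_{ij}$ or $W_{ij}$. Let $n_\xi$ and $n_W$ count the two kinds, so that $n=n_\xi+n_W\le2qk\le2K$.

Call the outer summation indices \emph{roots}. There are $u$ roots, and they appear at $m$ places in the string. For the trace $(u,m)=(1,1)$, and for the entry sum $(u,m)=(2,2q)$. Consecutive places, whether brackets or roots, are joined by \emph{links}, and there are $2n+m$ links. Of these, $n_W$ are all-ones links. Every other link is a flat matrix, or the identity if nothing stands between its two places.

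Form the graph whose vertices are the occurrences and roots and whose edges are the identity links. We claim that its cycle rank is at most $\chi$, where $\chi=1$ for the trace and $\chi=0$ for the entry sum. Indeed, the occurrences of any word form a forest, in which outermost occurrences separated by a flat factor lie in different trees. This follows by induction. Multiplying factors joins distinct trees along paths that break at each flat factor. Bracketing an anchored word adds one vertex with at most two edges, and these go to different trees. Finally, the root of the trace adds at most one cycle. In the entry sum, each tree is attached to the roots by at most one edge, because $Z$ is anchored. This proves the claim.

\emph{Step 2: taking expectations.} Wick's formula for $E$ gives a sum over pairings $\varpi$ of the noise occurrences. The two members of a pair share their indices $(i,j)$ and contribute $(\sigma^2/p)(\delta_{ij}/p)$. Call these pairs and the $\xi$-occurrences \emph{units}. There are $n'=n_\xi+n_W/2$ units.

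Next expand the expectation over $\delta$ in cumulants. This gives a sum over partitions $\pi$ of the units. Mixed cumulants of independent variables vanish, so the units in each block share their indices. The indices of different blocks are summed without restriction.

For $|z|\le1/3$ we have $|\log(1+p(e^z-1))|\le p$. By Cauchy's estimate, the cumulant of a block of size $h$ has modulus at most $3^hh!\,p^{1-h}$. It does not depend on the indices. It vanishes if the block is a single $\xi$-occurrence. Hence a partition with $b$ blocks contributes only if
\begin{equation}\label{eq:blocks}
n'-b\ge n_\xi/2 .
\end{equation}

\emph{Step 3: summing over indices.} Fix $\varpi$ and $\pi$, and identify the places that share an index. The walk becomes a graph with even degrees and $2b+u$ vertices. Delete the all-ones links. They come in parallel pairs, so the degrees stay even. If $c$ components remain, the cycle rank is $2n+m-n_W-2b-u+c$.

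The identity links of this graph have cycle rank at most $\chi+n-b$. To see this, merge the row and column vertices of each block, which cannot lower the cycle rank. The result is obtained from the graph in Step 1 by $n-b$ mergers.

Now contract the identity links. This preserves the sum, the components, and the evenness of the degrees. What remains has only flat edges, and its cycle rank is at least $n-b-n_W+m-u-\chi+c$. Apply Lemma~\ref{lem:graph} to each component and use $1/d\le\nu\le1$. The sum over indices has modulus at most
\begin{equation}\label{eq:index}
\Lambda\,(d\nu)^{c-1}\,\nu^{\,n'-b-n_W/2},
\end{equation}
where $\Lambda=d$ for the trace and $\Lambda=d^2\nu^{2q}$ for the entry sum.

\emph{Step 4: summing over $\varpi$ and $\pi$.} Let $c(\varpi)\ge c$ be the number of components obtained when only the identifications due to $\varpi$ are made. Let $G$ be a standard Gaussian matrix of order $n_0=\lceil d\nu\rceil$. By Wick's formula, $\sum_\varpi n_0^{c(\varpi)}$ is the expected trace of a product of $n_W$ factors $G$ or $G^\top$, ordered as $W$ and $W^\top$ are along the walk. The standard bound $(\Ex\nm G^h)^{1/h}\le C(\sqrt{n_0}+\sqrt h)$ gives
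$$
\Big(\frac{\sigma^2}{p\nu}\Big)^{n_W/2}\sum_\varpi(d\nu)^{c(\varpi)-1}
\le\Big(\frac{C\sigma^2(d\nu+K)}{p\nu}\Big)^{n_W/2}\le(C\omega)^{n_W}.
$$
The sum of $\prod_{B\in\pi}|B|!$ over partitions with $b$ blocks is the Lah number $\binom{n'-1}{b-1}n'!/b!$. Since $n'\nu/p\le2\varepsilon^2\le1$, condition \eqref{eq:blocks} bounds the remaining factors by
$$
3^{n'}\sum_{b\le n'-n_\xi/2}\binom{n'-1}{b-1}\Big(\frac{n'\nu}{p}\Big)^{n'-b}\le6^{n'}(2\varepsilon^2)^{n_\xi/2}.
$$
(If $n'=0$, these factors equal $1$.) Together with \eqref{eq:index}, the expectation is at most $\Lambda C^n\omega^{n_W}\varepsilon^{n_\xi}$. Restoring the normalization and using $n\le2qk$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:oracle}}
We solve \eqref{eq:svt}--\eqref{eq:system} in formal power series, truncate at order $K$, and find an exact solution next to the truncation. Rescale the data so that $\tau=1$. Since $1\ge p\ge C_\eta(\log d)/d$, we may assume that $d$ exceeds any given absolute constant. We first collect three lemmas.

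\begin{lemma}\label{lem:standard}
Under \eqref{eq:cond}, with probability at least $1-d^{-11}$,
$$
\nm W\le1-\eta/4,\qquad \nF{\PT\cH\PT Z}\le C\varepsilon\nF Z\quad\text{for all }Z.
$$
The second bound uses only the condition on $p$.
\end{lemma}

\begin{proof}
The second bound goes back to \cite{recht}. Since $\nF{\PT(e_ie_j^\top)}^2\le2\nu$, the operator $\PT\cH\PT$ is a sum of independent centered self-adjoint terms of norm at most $2\nu/p$. Their total variance has norm at most $2\nu/p$. The matrix Bernstein inequality \cite{tropp} gives the claim.

For the first bound we use \cite[Theorem 3.1 and Corollary 3.11]{bandeira}. Consider a matrix with entries $b_{ij}g_{ij}$, where $|b_{ij}|\le1$ and the $g_{ij}$ are independent standard Gaussians. Let $b_{\rm row}$ and $b_{\rm col}$ be the largest Euclidean norms of a row and a column of $(b_{ij})$. With probability at least $1-d^{-20}$, the matrix has norm at most $(1+\eta/4)(b_{\rm row}+b_{\rm col})+c_\eta\sqrt{\log d}$. Take $b_{ij}=\delta_{ij}$. By Bernstein's inequality, $b_{\rm row}+b_{\rm col}\le\sqrt p(\sqrt{d_1}+\sqrt{d_2})+C\sqrt{\log d}$ with the same probability. Since $\log d\le pd/C_\eta$, a large $C_\eta$ gives $\nm W\le(1+\eta/2)/(1+\eta)\le1-\eta/4$.
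\end{proof}

Next we define two norms on formal series. Words of degree at most $k$ lie in a finite-dimensional space of matrix-valued polynomials in $(\xi,W)$. Let $|\cdot|_k$ be the gauge of their closed absolutely convex hull. Put $R=2eC_0$. For a formal series $Z=\sum_{k\ge0}t^kZ^{(k)}$ with such polynomial coefficients, let
$$
\nW Z=\sum_{k\ge0}R^k|Z^{(k)}|_k .
$$
Define $\nA Z\ge\nW Z$ in the same way from anchored words. The definition of words gives
\begin{equation}\label{eq:rules}
\begin{gathered}
\nW{ZZ'}\le\nW Z\nW{Z'},\qquad \max\{\nA{ZZ'},\nA{Z'Z}\}\le\nA Z\nW{Z'},\\
\nA{\PT Z}\le3\nW Z,\qquad \nW{tW}\le R\omega,\qquad \nW{t\cH Z}\le R\varepsilon\nA Z .
\end{gathered}
\end{equation}
Neither norm increases under transposition or restriction to the block $I\times J$. Multiplication by $t$ costs a factor of at most $R$.

\begin{lemma}\label{lem:eval}
Fix a series $Z$. With probability at least $1-d^{-90}$, every partial sum $\tilde Z(t)$ of order at most $K$ satisfies $\nm{\tilde Z(t)}\le\nW Z$ and $\nm{\tilde Z(t)}_\infty\le\nu\nA Z$ for all complex $t$ with $|t|\le2$.
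\end{lemma}

\begin{proof}
By Minkowski's inequality, Proposition~\ref{prop:moment} extends to the closed absolutely convex hulls. For $1\le k\le K$ we have $2qk\ge K$. Markov's inequality then gives $\nm{Z^{(k)}}\le(eC_0)^k|Z^{(k)}|_k$, except with probability $d^2e^{-K}\le d^{-98}$. For $k=0$ this bound is deterministic. The entrywise norm is treated in the same way. Now sum over $k$.
\end{proof}

\begin{lemma}\label{lem:svt}
Let $M\in\mathcal M(r,\nu,s)$. There are real polynomial maps $q_j$, $j\ge1$, such that
$$
\mathcal S_1(M+N)=M+\PT N-UV^\top+\sum_{j\ge1}q_j(N)
$$
for all real $N$ with $\nm N\le s/24$ and $\sigma_{r+1}(M+N)<1<\sigma_r(M+N)$. For a complex matrix $N$ with $\nm N\le a$,
$$
\nm{q_j(N)}\le(18a+3)(12a/s)^j .
$$
For a series $N$ with $\nW N\le a$, the same bound holds for $\nA{q_j(N)}$.
\end{lemma}

\begin{proof}
Consider the symmetric $d\times d$ matrices $\bar M=M+M^\top$ and $\bar N=N+N^\top$, and put $\mathcal R(z)=(z-\bar M)^{-1}$. Integrate around the boundary of the intersection of $\{\operatorname{Re}z\ge s/2\}$ with a large disc. This contour encloses exactly the top $r$ eigenvalues of $\bar M+\bar N$. Hence
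$$
\mathcal S_1(M+N)=\frac1{\pi i}\oint(z-1)\big[(z-\bar M-\bar N)^{-1}\big]_{IJ}\,dz=\sum_{j\ge0}(A_j-B_j),
$$
where
$$
A_j=\frac1{\pi i}\oint z\,[\mathcal R(\bar N\mathcal R)^j]_{IJ}\,dz,\qquad
B_j=\frac1{\pi i}\oint[\mathcal R(\bar N\mathcal R)^j]_{IJ}\,dz .
$$
These are the Taylor terms of the best rank-$r$ approximation of $M+N$ and of its polar factor. In particular they are real polynomials, and $A_0=M$, $A_1=\PT N$, $B_0=UV^\top$. Set $q_j=A_{j+1}-B_j$ for $j\ge1$.

The integrands in $q_j$ are $O(|z|^{-2})$, so we may integrate along the line $\operatorname{Re}z=s/2$. On this line $|z-x|\ge|z|$ for every eigenvalue $x$ of $\bar M$, and so $|x/(z-x)|\le2$. The range of $\bar M$ is spanned by the columns of $\operatorname{diag}(U,V)$. Therefore
$$
\mathcal R(z)=z^{-1}\big(\mathrm{Id}+\bar M\mathcal R(z)\big)=z^{-1}(\mathrm{Id}+2F_z)
$$
with $F_z$ flat. Substitute this and multiply out. The terms without a factor $F_z$ are multiples of $z^{-j-1}$ and integrate to zero. Every other term contains a flat factor. The norm of $\bar N$ is at most $2a$, and $\pi^{-1}\int|z|^{-j-1}|dz|\le(2/s)^j$. In either setting, the norm of $q_j(N)$ is thus at most
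$$
(2/s)^j\big(3^{j+2}(2a)^{j+1}+3^{j+1}(2a)^j\big)=(18a+3)(12a/s)^j.\qedhere
$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
First let $\gamma>0$. Put $\zeta=1/(\gamma s)$ and $\beta=\varepsilon+\zeta$. A large $C_\eta$ makes $\beta/\eta$ as small as we wish. The norm of a pair of matrices or series is the larger of its two norms.

\emph{Step 1: the formal solution.} Let $q_{i,j}$ be the maps of Lemma~\ref{lem:svt} for $M_i$. Given $N=(N_1,N_2)$, set $Q_i=\sum_{j\ge1}t^jq_{i,j}(N_i)$ and define $\Delta_i$ by \eqref{eq:Q}. In \eqref{eq:system}, replace $W$ by $tW$ and $\cH$ by $t\cH$. The system becomes
$$
N_1=\Pp N_2+UV^\top+tW+\Theta_1,\qquad N_2=\gamma(\PT N_1-UV^\top)+\Theta_2,
$$
where $\Theta_1=-Q_2-t\cH\Delta_1$ and $\Theta_2=\gamma Q_1+t\cH(\gamma\Delta_1-\Delta_2)$. Since $\PT\Pp=0$, this is equivalent to
\begin{equation}\label{eq:fp}
N=N^\circ(t)+\Phi_t(N),
\end{equation}
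where
$$
N^\circ(t)=(UV^\top+tW,\ \gamma t\PT W),\qquad
\Phi_t(N)=(\Theta_1+\Pp\Theta_2,\ \gamma\PT\Theta_1+\Theta_2).
$$
By \eqref{eq:cond}, $\omega\le C$. Hence $\nW{N^\circ}\le a-2$ for an absolute constant $a$. If $\nW N\le a$, then Lemma~\ref{lem:svt} and \eqref{eq:rules} give
\begin{equation}\label{eq:small}
\nA{Q_i}\le C\zeta,\qquad\nA{\Delta_i}\le C,\qquad\nW{\Phi_t(N)}\le C\beta\le1 .
\end{equation}

A \emph{source} is a pair $S$ with one component equal to $d^{-1}e_ie_j^\top$, where $(i,j)\in I\times J$, and the other equal to zero. Its components are flat. For complex $|\theta|\le1$, iterate the map $N\mapsto N^\circ+\theta S+\Phi_t(N)$ starting from zero. By \eqref{eq:small}, the iterates satisfy $\nW N\le a$. Every term of $\Phi_t$ carries a factor $t$, so each coefficient stops changing after finitely many iterations. We obtain a formal fixed point $N_\theta$ with $\nW{N_\theta}\le a$, whose coefficients are polynomials in $\theta$.

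Write $N^\star$ for the fixed point at $\theta=0$, which solves \eqref{eq:fp}. Let $J_S$ be the derivative of $N_\theta$ at $\theta=0$. Differentiation and Cauchy's formula give
\begin{equation}\label{eq:response}
J_S=S+D\Phi_t(N^\star)J_S,\qquad\nW{J_S}\le a .
\end{equation}
Finally, put $\Psi_t(N)=Q_1-\PT Q_2$ and $Z=\sum_{j\ge0}(-t\PT\cH)^j\Psi_t(N^\star)$. Since $3R\varepsilon\le1/2$, we have
\begin{equation}\label{eq:Z}
(\cI+t\PT\cH)Z=\Psi_t(N^\star),\qquad\nA Z+\nW{t\cH Z}\le C\zeta .
\end{equation}
With probability at least $1-d^{-10}$, Lemma~\ref{lem:standard} holds, and Lemma~\ref{lem:eval} holds for $N^\star$, $N^\star-N^\circ$, $Z$, $t\cH Z$, and all $J_S$. We work on this event. A tilde denotes the sum of the terms of order below $K$, evaluated at $t=1$ when no argument is shown. These values at $t=1$ are real.

\emph{Step 2: an exact solution.} We have the crude bound $\nm{\cH X}\le\nF X/p\le d^{3/2}\nm X$. By Lemma~\ref{lem:svt}, $\Phi_t(N)$ is therefore holomorphic and bounded by $d^2$ for $|t|\le2$ and complex $N$ with $\nm N\le a+1$. Consider the functions
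$$
\tilde N^\star(t)-N^\circ(t)-\Phi_t(\tilde N^\star(t)),\qquad
\tilde J_S(t)-S-D\Phi_t(\tilde N^\star(t))\tilde J_S(t).
$$
By Cauchy's estimate, both are bounded by $d^3$ on $|t|\le2$. By \eqref{eq:fp} and \eqref{eq:response}, both vanish to order $K$ at $t=0$. The Schwarz lemma bounds their values at $t=1$ by $d^32^{-K}\le d^{-60}$.

Let $\mathcal F(N)=N-N^\circ(1)-\Phi_1(N)$. We have shown that
$$
\nm{\mathcal F(\tilde N^\star)}\le d^{-60},\qquad\nm{D\mathcal F(\tilde N^\star)\tilde J_S-S}\le d^{-60}.
$$
The sources form a basis. A pair of norm $1$ is a combination of at most $d^2$ sources, with coefficients of modulus at most $d$. So the linear map $\mathcal J$ with $\mathcal JS=\tilde J_S$ satisfies $\nm{\mathcal J}\le d^4$ and $\nm{D\mathcal F(\tilde N^\star)\mathcal J-\cI}\le1/2$. It follows that $D\mathcal F(\tilde N^\star)$ is invertible, with inverse of norm at most $2d^4$.

By Cauchy's estimate, $D\mathcal F$ is $d^3$-Lipschitz within distance $1/2$ of $\tilde N^\star$. Hence $N\mapsto N-D\mathcal F(\tilde N^\star)^{-1}\mathcal F(N)$ is a $\frac12$-contraction on the real ball of radius $d^{-50}$ about $\tilde N^\star$. It moves the center by at most $2d^{-56}$. Thus $\mathcal F$ has exactly one zero $\hat N$ in this ball, and that zero lies in its interior.

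\emph{Step 3: identifying the estimator.} By \eqref{eq:small}, $\nm{\hat N-N^\circ(1)}\le C\beta+d^{-50}<\eta/4$. Let $P=\mathrm{Id}-UU^\top$. The matrices $P(M_i+N_i^\circ(1))$ equal $PW$ for $i=1$ and $\gamma PWVV^\top$ for $i=2$. Therefore
$$
\sigma_{r+1}(M_i+\hat N_i)\le\nm{P(M_i+\hat N_i)}<\nm W+\eta/4\le1 .
$$
Also $\sigma_r(M_i+\hat N_i)\ge\gamma s-a-1>1$. So Lemma~\ref{lem:svt} applies in a neighborhood of $\hat N$, and there the equation $\mathcal F=0$ is equivalent to \eqref{eq:svt}--\eqref{eq:system}. We obtain a saddle point whose components have rank $r$.

This saddle point is isolated, because $N$ is an affine function of $(X_1,X_2)$ and determines any saddle point through \eqref{eq:svt}. The set of saddle points is convex, so there is only one. When a saddle point exists, every minimizer of \eqref{eq:RLS} is the first component of a saddle point. Hence $\hat X_\gamma$ is unique.

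\emph{Step 4: the error.} Let $\Delta=\hat X_\gamma-\Xor$. By \eqref{eq:normal} and \eqref{eq:cancel}, $(\cI+\PT\cH)\Delta=\Psi_1(\hat N)$. The function $(\cI+t\PT\cH)\tilde Z(t)-\Psi_t(\tilde N^\star(t))$ is bounded by $d^3\zeta$ on $|t|\le2$. By \eqref{eq:Z}, it vanishes to order $K$ at zero, so its value at $t=1$ has norm at most $\zeta d^{-60}$. Cauchy's estimate gives $\nm{\Psi_1(\hat N)-\Psi_1(\tilde N^\star)}\le C\zeta d^{-50}$. Hence
$$
\nm{(\cI+\PT\cH)(\Delta-\tilde Z)}\le C\zeta d^{-50}.
$$
The operator $\cI+\PT\cH$ is block triangular with respect to $T\oplus T^\perp$. By Lemma~\ref{lem:standard}, its inverse has norm at most $3+2/p\le5d$ with respect to $\nF{\cdot}$. Thus $\nF{\Delta-\tilde Z}\le\zeta d^{-45}$. Together with \eqref{eq:Z} and Lemma~\ref{lem:eval}, this gives
$$
\nm\Delta+\nu^{-1}\nm\Delta_\infty+\nm{\cH\Delta}\le C\zeta .
$$
Since $\Delta$ has rank at most $3r$, we get $\nF\Delta^2\le3r\nm\Delta^2$ and
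$$
p^{-1}\nF{\PO\Delta}^2=\nF\Delta^2+\langle\Delta,\cH\Delta\rangle\le3r\nm\Delta\big(\nm\Delta+\nm{\cH\Delta}\big).
$$
So $\nm\Delta_\diamond\le C\zeta$, which is the first assertion.

\emph{Step 5: the case $\gamma=0$.} Keep only the first block, and take $\zeta=\beta=\varepsilon+1/s$. Set
$$
N^\circ(t)=tW,\qquad\Phi_t(N)=-t\cH\Delta_1,\qquad\Psi_t(N)=Q_1+t\PT\cH(UV^\top).
$$
The bounds \eqref{eq:small}--\eqref{eq:Z} still hold. Steps 2 and 3 apply with minimizers in place of saddle points. By \eqref{eq:normal} and \eqref{eq:nocancel}, the matrix $\Delta=\hat X_0-\Xor+UV^\top$ satisfies $(\cI+\PT\cH)\Delta=\Psi_1(\hat N)$. It has rank at most $3r$, since $\Xor-UV^\top\in T$. The crude bound $d^3\zeta$ in Step 4 remains valid because $\zeta\ge d^{-1/2}$. That step now gives the second assertion.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}, Parts 1 and 2, and of Corollary~\ref{cor:entry}}
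\begin{proof}
Under \eqref{eq:regime} and \eqref{eq:tuning}, Theorem~\ref{thm:oracle} applies for large $d$. Moreover $\tau\le C\sigma\sqrt{d/p}$, $\tau/s\to0$, and $\varepsilon\to0$. By Lemma~\ref{lem:standard}, $p^{-1/2}\PO$ preserves norms on $T$ up to a factor $1+o_P(1)$. Hence $\PE(\Xor)$ and $p\nF{\Xor-M}^2$ both equal $(1+o_P(1))\mathcal E$. The difference $\Delta=\hat X_\gamma-\Xor$ satisfies $\nF{\PO\Delta}+\sqrt p\nF\Delta=o_P(\sigma\sqrt{rd})$. This proves part 1.

For part 2, we may likewise replace $\hat X_0$ by $\Xor-\tau UV^\top$. Given $\Omega$, the prediction error of this matrix is a scaled noncentral chi-square variable. With probability tending to one, it has $r(d-r)\to\infty$ degrees of freedom and mean
$$
\mathcal E+\tau^2\nF{\PO(UV^\top)}^2=\mathcal E+(1+o(1))\lambda^2r/p .
$$
Its variance is at most $4\sigma^2$ times its mean. Part 2 follows because $r=o(d)$.

For the corollary, note that $(\Xor-M)_{ij}$ is centered Gaussian given $\Omega$. By Lemma~\ref{lem:standard}, its variance is $(1+o_P(1))v_{ij}$. By Theorem~\ref{thm:oracle}, $|\Delta_{ij}|\le C\nu\tau^2/(\gamma s)=o(\sqrt{v_{ij}})$ with probability tending to one.
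\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}, Part 3}
Rescale so that $\sigma=1$, and identify matrices supported on $\Omega$ with vectors in $\Real^\Omega$. The idea is that a convex regularizer which removes the noise must shrink every direction with which typical noise is strongly correlated. The leading singular vectors of the noise are such directions, but they depend on $\Omega$ and cannot serve as the signal. The following coupling provides directions that are independent of $\Omega$.

\begin{lemma}\label{lem:couple}
Assume \eqref{eq:regime} and fix an integer $L\ge2$. Jointly with $\Omega$, one can construct standard Gaussian matrices $A^{(l)}\in\Real^{d_1\times r}$ and $B^{(l)}\in\Real^{d_2\times r}$, $1\le l\le L$, and a vector $w'\in\Real^\Omega$, with the following properties.
\begin{enumerate}
\item The matrices are independent of each other and of $\Omega$.
\item Given $\Omega$, the vector $w'$ is standard Gaussian.
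\item The unit vectors $u_l$ along $\PO(A^{(l)}B^{(l)\top})$ have Gram matrix $\mathrm{Id}+o_P(1)$, and
$$
\langle w',u_l\rangle\ge\big((1-1/L)^2-o_P(1)\big)\sqrt r\,(\sqrt{d_1}+\sqrt{d_2}).
$$
\end{enumerate}
\end{lemma}

\begin{proof}
Draw independent standard Gaussian matrices $A_j\in\Real^{d_1\times Lr}$ and $B_j\in\Real^{d_2\times Lr}$, $1\le j\le L$, independently of $\Omega$. Let $A^{(l)}$ be the $l$th group of $r$ columns of $L^{-1/2}\sum_jA_j$, and define $B^{(l)}$ similarly. The first property is immediate. Put $\mathbf A=[A_1,\dots,A_L]$ and $\mathbf B=[B_1,\dots,B_L]$. Since $r=o(\min(d_1,d_2))$, we have in the spectral norm
\begin{equation}\label{eq:gram}
\mathbf A^\top\mathbf A/d_1=\mathrm{Id}+o_P(1),\qquad\mathbf B^\top\mathbf B/d_2=\mathrm{Id}+o_P(1).
\end{equation}
Let $T^*$ be the tangent space at $\mathbf A\mathbf B^\top$. The singular spaces of this matrix are uniformly random, so they satisfy the incoherence bound $L^2\nu$ with probability tending to one. By Lemma~\ref{lem:standard}, uniformly over $X,X'\in T^*$,
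\begin{equation}\label{eq:rip}
p^{-1}\langle\PO X,\PO X'\rangle=\langle X,X'\rangle+o_P(1)\nF X\nF{X'}.
\end{equation}

Let $\Pi_j$ project onto the orthogonal complement of the columns of $A_1,\dots,A_{j-1}$. Let $\Pi'_j$ do the same for $B_1,\dots,B_{j-1}$. Define
$$
\Gamma=\frac1{\sqrt{d_2}}\sum_{j=1}^L\Pi_jA_jB_j^\top+\frac1{\sqrt{d_1}}\sum_{i=1}^{L-1}A_iB_{i+1}^\top\Pi'_{i+1}\ \in T^*.
$$
Reveal $\Omega$ first and then $B_1,A_1,B_2,A_2,\dots$ in this order. Each term of $\Gamma$ is linear in the latest matrix on which it depends. So $\Gamma$ is a sum of conditionally centered Gaussian increments.

The conditional covariances in the first sum have ranges of the form $\{\Pi_jXB_j^\top\}$. Those in the second sum have ranges of the form $\{A_iX^\top\Pi'_{i+1}\}$. These two families are orthogonal, because $\Pi_jA_i=0$ for $i<j$ and $\Pi'_{i+1}B_j=0$ for $i\ge j$. The sum of all the covariances is therefore supported on $T^*$, and its norm is at most $\max\{\nm{\mathbf B}^2/d_2,\nm{\mathbf A}^2/d_1\}=1+o_P(1)$.

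Apply $(1-1/L)p^{-1/2}\PO$ to each increment. Add the resulting vectors in order, stopping before the first one that would make the norm of the accumulated covariance exceed $1$. This rule is predictable. By \eqref{eq:rip}, no stop occurs with probability tending to one. Let $\Xi$ be the accumulated covariance. Obtain $w'$ by adding a last increment $(\mathrm{Id}-\Xi)^{1/2}g$, where $g\in\Real^\Omega$ is a fresh standard Gaussian vector.

The increments $D_i$ of $w'$ have predictable covariances $\Xi_i$ that sum to the identity. For fixed $x$, the partial products of $\exp(\sqrt{-1}\langle x,D_i\rangle+\frac12\langle x,\Xi_ix\rangle)$ form a bounded martingale with mean one. Hence $w'$ has the standard Gaussian characteristic function given $\Omega$. This is the second property.

The claim about the Gram matrix follows from \eqref{eq:gram} and \eqref{eq:rip}. Removing the projections from $\Gamma$ changes it by $O_P(r)=o_P(\sqrt{rd})$ in the Frobenius norm. Also $\nF\Gamma=O_P(\sqrt{rd})$. Put $X_l=A^{(l)}B^{(l)\top}$. By \eqref{eq:gram}, for all $i$ and $j$,
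$$
\langle A_iB_j^\top,X_l\rangle=(1+o_P(1))\,rd_1d_2/L,\qquad\nF{X_l}^2=(1+o_P(1))\,rd_1d_2 .
$$
Therefore
$$
\langle\Gamma,X_l\rangle/\nF{X_l}=\sqrt r\big(\sqrt{d_1}+(1-1/L)\sqrt{d_2}\big)+o_P(\sqrt{rd}).
$$
The last increment contributes $O_P(1)$ to $\langle w',u_l\rangle$. Equation \eqref{eq:rip} now gives the third property.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}, part 3]
\emph{Step 1: the set of residuals.} Fix $\Omega$. For data $y\in\Real^\Omega$, the residual $z(y)=y-\PO\hat X_g$ is a subgradient of $g_\Omega$ at $\hat X_g$. Monotonicity of the subdifferential gives
\begin{equation}\label{eq:mono}
\langle z(y)-z(y'),y-y'\rangle\ge\nm{z(y)-z(y')}_2^2 .
\end{equation}
In particular, $z$ is single-valued and continuous. Let $\cC$ be the closed convex hull of its range, and let $h$ be the support function of $\cC$. Put $w=\PO E$. For every $M$,
\begin{equation}\label{eq:barrier}
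\PE(\hat X_g)=\nm{w-z(\PO M+w)}_2^2\ge\dist(w,\cC)^2 .
\end{equation}

\emph{Step 2: large signals.} For $A\in\Real^{d_1\times r}$ and $B\in\Real^{d_2\times r}$, put $m=\PO(AB^\top)$ and $\cC_m=\{z\in\cC:\langle z,m\rangle=h(m)\}$. Let $\PE_t$ be the prediction error when $M=tAB^\top$. Take $y=tm+w$ in \eqref{eq:mono} and divide by $t$. This shows that every limit point $z$ of $z(tm+w)$ as $t\to\infty$ satisfies $\langle z-z(y'),m\rangle\ge0$ for all $y'$. Thus $z\in\cC_m$, and
\begin{equation}\label{eq:face}
\liminf_{t\to\infty}\PE_t\ge\dist(w,\cC_m)^2,
\end{equation}
where the distance to the empty set is infinite.

If $z\in\cC_m$, then $zB$ is a subgradient at $A$ of the proper convex function $A'\mapsto h(\PO(A'B^\top))$. Such a function has at most one subgradient at almost every point. The same argument applies to $z^\top A$. Hence, for almost every $(A,B)$, the matrices $zB$ and $z^\top A$ are constant on $\cC_m$. Equivalently, all points of $\cC_m$ have the same projection $\bar z$ onto $\mathcal T=\PO T$, where $T$ is the tangent space at $AB^\top$. The unit vector $u$ along $m$ lies in $\mathcal T$, so $\nm{\bar z}_2\ge\langle\bar z,u\rangle=h(u)$.

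Now let $A$ and $B$ be standard Gaussian and independent of $(\Omega,E)$. By Lemma~\ref{lem:standard}, $\dim\mathcal T=r(d-r)$ with probability tending to one. If $\cC_m$ is nonempty, then $\dist(w,\cC_m)^2\ge\nm{\mathcal P_{\mathcal T}w-\bar z}_2^2$. Given $(\Omega,A,B)$, the right side is noncentral chi-square, with variance at most four times its mean. So \eqref{eq:face} yields
\begin{equation}\label{eq:biasvar}
\liminf_{t\to\infty}\PE_t\ge(1-o_P(1))\big(r(d-r)+\max\{h(u),0\}^2\big).
\end{equation}

\emph{Step 3: the bias.} Carry out the construction of Lemma~\ref{lem:couple} independently of $E$. Draw $l$ uniformly from $\{1,\dots,L\}$, independently of everything else. Take $(A,B)=(A^{(l)},B^{(l)})$, so that $u=u_l$. Let $f$ be $w'$ minus its projection onto $\cC$. Since $w'-f\in\cC$,
$$
h(u)\ge\langle w',u\rangle-\langle f,u\rangle .
$$
The vectors $u_1,\dots,u_L$ are nearly orthonormal, and $f$ does not depend on $l$. By Bessel's and Markov's inequalities, $|\langle f,u\rangle|\le L^{-1/4}\nm f_2$, except with probability $2L^{-1/2}+o(1)$.

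Given $\Omega$, both $w$ and $w'$ are standard Gaussian, and $\dist(\cdot,\cC)$ is $1$-Lipschitz. The Gaussian Poincar\'e inequality gives $\nm f_2=\dist(w,\cC)+O_P(1)$. If $\dist(w,\cC)^2\ge3rd$, then \eqref{eq:barrier} already gives $\PE_t\ge\varphi\mathcal E$ for every $t$. Otherwise, outside an event of probability $2L^{-1/2}+o(1)$, we have $\nm f_2\le2\sqrt{rd}$ and
$$
h(u)\ge(1-5L^{-1/4})\sqrt r\,(\sqrt{d_1}+\sqrt{d_2}).
$$
Insert this in \eqref{eq:biasvar}. For every $L$ that is large enough in terms of $\alpha$, the two cases together give
$$
\Pr\Big\{\liminf_{t\to\infty}\PE_t>(\varphi-\alpha)\mathcal E\Big\}\ge1-2L^{-1/2}-o(1).
$$

\emph{Step 4: a fixed matrix.} With probability tending to one, $tAB^\top\in\mathcal M(r,\nu,s)$ for all large $t$. By Fatou's lemma, each problem in the sequence has a deterministic $t$ such that
$$
\Pr\big\{tAB^\top\in\mathcal M(r,\nu,s),\ \PE_t\ge(\varphi-\alpha)\mathcal E\big\}\ge1-3L^{-1/2}-o(1).
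$$
Since $(A,B)$ is independent of $(\Omega,E)$, some fixed $M\in\mathcal M(r,\nu,s)$ attains at least this probability. Letting $L\to\infty$ completes the proof.
\end{proof}

\end{document}
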